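# The Sparsity/Accuracy Tradeoff in Blind Deconvolution Holds for Every Convex Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse signal $X$ is observed through an unknown filter, $Y=a\star X$, and a rough guess $\tilde a$ of the filter is available. Sun and Donoho showed that $\ell_1$ minimization turns the guess into the exact inverse filter, but that denser signals need better guesses. We ask whether this tradeoff comes from the $\ell_1$ norm or from convexity itself. We study

$$\underset{w}{\text{minimize}}\quad \mathbb E\,J(w\star Y)\qquad\text{subject to}\quad(\tilde a\star w)_0=1,$$

where $J$ is *any* convex function of any finite number of output samples, and $X$ is Bernoulli–Gaussian with density $p$.

Scale $\tilde e=\tilde a\star a^{-1}$ to have peak $1$. Let $\Delta$ and $\Theta$ be the supremum norm and the Euclidean norm of its off-peak part, and put

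$$\rho=\sqrt{(1-p)\Delta^2+p\,\Theta^2}.$$

The $\ell_1$ objective succeeds when $\rho<1-p$. We prove three converses, each uniform in the filter length and in the window of $J$.

1. An objective that tolerates sign changes and time reversal of the errors needs $\Delta\le 1-p$. This is sharp.
2. Such an objective also needs $\rho\le 3(1-p)$.
3. If the guess has the correct amplitude spectrum and $\rho>5(1-p)$, then every convex objective fails, even one designed with knowledge of $a$. A single wrong filter beats the true inverse for all convex objectives at once.

The proofs use new dimension-free inequalities for the gradient of an arbitrary convex function at a Bernoulli–Gaussian point.

## 1 Introduction

### 1.1 Blind Deconvolution from a Rough Guess

A time series $X$ passes through an unknown filter $a$, and only $Y=a\star X$ is recorded. To undo the filter, one searches for a second filter $w$ whose output $w\star Y$ has the features expected of $X$. For sparse $X$, Sun and Donoho [1] made this search convex. They minimize the $\ell_1$ norm of the output, and use a guess $\tilde a$ to fix the scale of $w$.

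Their central finding is a tradeoff between the density $p$ of the signal and the error of the guess. For $a=(1,s,s^2,\dots)$ and the trivial guess, recovery is exact when $p<1-|s|$ and fails when $p>1-|s|$.

### 1.2 The Promise of a Better Objective

There are reasons to hope that another convex objective would escape this tradeoff. The filter is identifiable for every $p<1$, with no guess at all. For bounded signals, a convex criterion with no tradeoff is known.

Moreover, the $\ell_1$ norm treats each output sample separately. A convex function of a long window can do much more: it can penalize spectral peaks, prefilter its argument, or concentrate on rare stretches of the record. Some such objectives do beat $\ell_1$ on particular instances (Proposition 2.3).

### 1.3 From One Objective to All of Them

We show that the tradeoff nevertheless persists. Failure of one objective can be proved by computing a derivative. To prove failure of all of them, we construct random modifications of $X$ that preserve its law and that, on average, imitate a small filtering. Convexity then forces every objective to tolerate that filtering.

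### 1.4 Prior Work

**Optimizing an output property.** The approach goes back to Wiggins [2]. Donoho [3] showed that a large class of scale-invariant, nonconvex criteria identifies the filter for non-Gaussian IID inputs. The barrier found here is therefore not statistical.

**Convex blind equalization.** Kennedy and Ding [4] and Vembu, Verdú, Kennedy and Sethares [5] combined convex costs with a linear constraint. For bounded symmetric inputs, the peak output is proportional to $\|w\star a\|_1$, so minimizing it succeeds whenever $\tilde e$ has a unique peak. Theorem 4 shows that nothing similar exists for Gaussian amplitudes.

**Thresholds for $\ell_1$.** Spielman, Wang and Wright [6] used linearly constrained $\ell_1$ minimization in dictionary learning. Wu and Yu [7] characterized local identifiability of a dictionary by requiring a certain dual norm to be below $1-p$. The same norm governs the threshold $p^\star$ of [1], where the bounds $1-\Theta\le p^\star\le1-\Delta$ are given. The necessary conditions in these papers concern only the $\ell_1$ objective.

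**Optimal convex penalties.** Traonmilin, Gribonval and Vaiter [8] and Celentano and Montanari [9] optimize over convex penalties in linear inverse problems. There the measurement matrix is unrelated to the signal. Here the feasible outputs are built from shifts of the signal itself, and the obstruction remains with infinite data. We know of no earlier converse for sparse blind deconvolution that covers all convex objectives.

**Convex order.** Jourdain and Pagès [10] and Guéant [11] compare a Gaussian law with a Gaussian mixture using Gaussian couplings. Inequality (6.1) below uses the same device. We also use the invariance of product measures under exclusion dynamics, which goes back to Spitzer [12].

### 1.5 Mathematical Setup

**Signals and filters.** Fix $0<p<1$ and write

$$q=1-p,\qquad \varepsilon=\frac{1-p}{\sqrt p}.$$

Let $X_t=I_tZ_t$, where the $I_t$ are Bernoulli$(p)$, the $Z_t$ are standard normal, and all are independent. We also write $I$ for the random support.

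Filters are real elements of $\ell_1(\mathbb Z)$. We write $\delta_k$ for the unit sequence at $k$, $v^\dagger$ for time reversal, $v'=v-v_0\delta_0$, and $\hat v(\omega)=\sum_t v_te^{2\pi i t\omega}$. Integrals in $\omega$ are over $[0,1]$. The filter $a$ is invertible in $\ell_1$.

**Objectives.** An *objective* is a convex, non-affine function $J:\mathbb R^n\to\mathbb R$ of polynomial growth, applied to $n$ consecutive samples. The window $n$ is arbitrary, and no symmetry or smoothness is assumed. The $\ell_1$ objective is $J(z)=|z_1|$.

As in [1], we study the population problem. With $\psi=w\star a$ and $\tilde e=\tilde a\star a^{-1}$, it reads

$$\underset{\psi\in\ell_1}{\text{minimize}}\quad F_J(\psi):=\mathbb E\,J(\psi\star X)\qquad\text{subject to}\quad(\tilde e\star\psi)_0=1. \tag{$P_J$}$$

After a shift and a rescaling, which can be absorbed into $J$, we assume $\tilde e_0=1=\|\tilde e\|_\infty$. Put

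$$\Delta=\|\tilde e'\|_\infty,\qquad\Theta=\|\tilde e'\|_2=\tan\angle(\tilde e,\delta_0),\qquad\rho=\sqrt{q\Delta^2+p\Theta^2}.$$

**Success and failure.** We say that $J$ *succeeds* if $\delta_0$ is the unique minimizer of $(P_J)$, and *fails* if $\delta_0$ is not a minimizer. The function $F_J$ is convex, even and shift-invariant, so $F_J(\delta_{-k}/\tilde e_k)\ge F_J(\delta_0)$. Thus when $J$ fails, no shift or rescaling of the true inverse is a minimizer.

The *basin* $\mathcal B(J)$ is the set of $\tilde e$ on which $J$ does not fail. A *variant* of $\tilde e$ is obtained by changing signs of off-peak entries and possibly reversing time.

Failure carries over to long records. By continuity, some finitely supported feasible $w$ has a strictly smaller population value than the true inverse. By the ergodic theorem, the sliding average of $J$ almost surely prefers that $w$ on all sufficiently long records.

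## 2 Main Results Overview

We compare all objectives with the following guarantee.

**Proposition 2.1 (Benchmark).** *The $\ell_1$ objective succeeds if $\rho<q$. It also succeeds if $\Delta<q$ and, for every $j$, the $j$-th largest entry of $|\tilde e'|$ is at most $\Delta^j$.*

### 2.1 Main Result 1: The Gap Condition Binds Every Convex Objective

We begin with the basic example of [1].

**Theorem 1 (Exponential decay filters).** *Let $0<s<1$ and $\tilde a=\delta_0$. Consider the four filters with $a^{-1}=\delta_0\pm s\delta_{1}$ or $a^{-1}=\delta_0\pm s\delta_{-1}$.*

- *If $p<1-s$, the $\ell_1$ objective succeeds on all four.*
- *If $p>1-s$, every objective fails on at least one.*
- *If $p>1-s/2$, every objective fails on all four.*

This follows from a constraint on the shape of every basin.

**Theorem 2 (Width of a basin).** *Let $J$ be an objective with window $n$.*

*(a) For each $k\ne0$ there is a number $c_k$ such that*

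$$|\tilde e_k-c_k|+|\tilde e^*_{-k}-c_k|\le2(1-p)\qquad\text{for all }\tilde e,\tilde e^*\in\mathcal B(J).$$

*In particular, if $\mathcal B(J)$ contains all variants of $\tilde e$, then $\Delta\le1-p$.*

*(b) If $\tilde e\in\mathcal B(J)$ and $\tilde e_k=0$ for $0<|k|<n$, then $\tilde e\in\mathcal B(\ell_1)$.*

No constant is lost here. Since $\rho\le\Theta$, the $\ell_1$ objective tolerates every guess with $\tan\angle(\tilde e,\delta_0)<1-p$. By (a), no objective tolerates a larger angle in all directions. By (b), no guarantee for a fixed objective that depends only on the sorted magnitudes of $\tilde e$ can improve on the exact threshold of $\ell_1$.

### 2.2 Main Result 2: Near-Optimality of $\ell_1$ for Every Error Profile

Part (b) leaves open what happens when the errors lie inside the window. The next theorem lets $J$ depend on $p$ and on the size and position of every error.

**Theorem 3 (Unknown signs).** *If $\mathcal B(J)$ contains all variants of $\tilde e$, then*

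$$\Theta\le\frac{11}4\cdot\frac{1-p}{\sqrt p}\qquad\text{and}\qquad\rho\le3(1-p).$$

By Proposition 2.1, neither constant can be lowered below $1$.

### 2.3 Main Result 3: One Wrong Filter Defeats All Objectives

Now let $J$ depend on everything, including $a$. Call a feasible filter $w$ *dominated* if there are a feasible $w^\circ$ and a number $c>1$ such that

$$\mathbb E\,J(c\,w^\circ\star Y)\le\mathbb E\,J(w\star Y)\qquad\text{for every objective }J.$$

Every objective then strictly prefers $w^\circ$ to $w$, by (5.1) below.

**Theorem 4 (Universal domination).** *Let $w$ be feasible and $u=\tilde a\star w$. Then $w$ is dominated in each of the following cases:*

1. *$|u_k-u_{-k}|>2q$ for some $k$;*
2. *$\int|\operatorname{Im}\hat u|>\frac{11}4\varepsilon$;*
3. *$|\hat u|$ is constant and $\|u'\|_2>4\varepsilon$.*

*In each case there is an $\ell_2$ neighbourhood of $w$ that contains no minimizer of any objective.*

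The true inverse corresponds to $u=\tilde e$. By the last assertion, the solutions of a sequence of objectives cannot even converge to it.

Case 2 also constrains the solution when recovery is not exact. Whatever $a$, $\tilde a$ and $J$ may be, every minimizer $w^\star$ obeys

$$\int\big|\operatorname{Im}\,\widehat{\tilde a\star w^\star}\big|\le\frac{11}4\cdot\frac{1-p}{\sqrt p}.$$

Sparsity thus limits how much of the phase of the guess a convex program can change.

Call the guess *whitened* if $|\hat{\tilde e}|$ is constant. The spectrum of $Y$ is $p|\hat a|^2$, so any invertible guess can be whitened by keeping its phase and correcting its amplitude. For such guesses we determine what convex objectives can achieve, instance by instance, up to a factor of five.

**Corollary 2.2 (Whitened guesses).** *Suppose the guess is whitened. If $\rho<1-p$, the $\ell_1$ objective succeeds. If $\rho>5(1-p)$, the true inverse is dominated and every objective fails.*

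Some hypothesis such as whitening or unknown signs is needed, because quadratic terms repair amplitude errors.

**Proposition 2.3 (A tuned objective can beat $\ell_1$).** *Let $\tilde e=(1-t)e^\circ+tv$, where $0<t\le1$, $e^\circ\in\mathcal B(\ell_1)$, and $v$ is finitely supported with $v_0=1$ and $\hat v\ge0$. Then a combination of $\ell_1$ and a convex quadratic succeeds on $\tilde e$.*

With $t=1$, this repairs finite-length zero-phase errors of any size at every $p$. For $\tilde e=\delta_0+s\delta_1$, take

$$t=s,\qquad v=\delta_0+\tfrac12(\delta_1+\delta_{-1}),\qquad e^\circ=\delta_0+\tfrac{s}{2(1-s)}(\delta_1-\delta_{-1}).$$

Proposition 2.1 then gives success whenever $q\ge s/(\sqrt2(1-s))$. For small $s$ this beats the threshold $p=1-s$. So "at least one" in Theorem 1 cannot be replaced by "all four".

## 3 Technical Overview

### 3.1 Technical Tool: Gradients of Convex Functions at a Sparse Gaussian Point

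Let $f:\mathbb R^N\to\mathbb R$ be convex with polynomial growth. Let $G(x)\in\partial f(x)$ be a Borel selection of subgradients, and let $X\in\mathbb R^N$ be Bernoulli–Gaussian. Define

$$M_{ij}=\mathbb E[G_i(X)X_j],\qquad P_{ij}=\mathbb E[I_i\,G_i(X)X_j].$$

The restriction of $f$ to each coordinate subspace is differentiable almost everywhere. Hence, almost surely, all subgradients at $X$ agree on the support of $X$. It follows that $P$ does not depend on the selection. Also $\operatorname{tr}P=\operatorname{tr}M$. We write $\langle A,B\rangle=\sum_{ij} A_{ij}B_{ij}$.

**Theorem 5 (Gradient inequalities).** *The matrix $P$ is symmetric and positive semidefinite.*

*(a) Let $M,M^*$ come from two selections. For $i\neq j$ and signs $\sigma,\sigma^*$,*

$$\sigma M_{ij}+\sigma^*M^*_{ji}\le(\sigma+\sigma^*)(1+q)P_{ij}+q(P_{ii}+P_{jj}).$$

*(b) Let $B$ have zero diagonal, with all rows and columns of Euclidean norm at most $1$. Then*

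$$\langle B,M\rangle\le(1+q)\langle B,P\rangle+\varepsilon\Big(\tfrac74\operatorname{tr}P+\operatorname{tr}(BPB^\top)\Big).$$

For a Gaussian vector, Stein's identity makes $M$ symmetric. Part (b), applied to antisymmetric $B$, measures how far sparsity can break this symmetry: the nuclear norm of $(M-M^\top)/2$ is at most $\frac{11}4\varepsilon\operatorname{tr}M$.

### 3.2 Ideas of the Proof

The difference $M-P$ comes from gradients at vacant sites. We control those gradients in three ways.

- **Filling a vacant site.** Site $i$ receives a Gaussian value correlated with $(BX)_i$. For a typical support, it is enough to do this at rate $\sqrt p$.
- **Moving an occupied site.** An objective may concentrate on rare, crowded supports, where that rate is too low. There we move an occupied site to $i$. With doubly stochastic rates, the changes of support cancel in expectation.
- **Exchanging magnitudes.** These two steps lose accuracy as $p\to1$. In that range we compare the vacant site with an occupied one, and exchange the magnitudes of two independent Gaussians.

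## 4 Conclusion

The tradeoff found in [1] holds for all convex objectives. The $\ell_1$ norm is exactly optimal against worst-case errors of a given angle. It is optimal within a factor of three for each error profile with unknown signs and time direction, and within a factor of five for each whitened guess. We do not know the best constants in the last two statements.

The results concern one convex function of the output and one linear constraint. A substantially larger basin requires leaving that setting, for instance by updating the constraint, reweighting from the data, or restricting the support of $w$.

## 5 Supplementary: Background for the Convex Problem

### 5.1 Optimality Conditions

Polynomial growth makes $F_J$ continuous in the $\ell_2$ norm. We also have

$$F_J(t\psi)<F_J(\psi)\qquad(0\le t<1,\ \psi\ne0).\tag{5.1}$$

To see this, note that the vectors $(\psi_{i-l})_{1\le i\le n}$, $l\in\mathbb Z$, span $\mathbb R^n$, because a nonzero trigonometric polynomial cannot vanish on an interval. So the window of $\psi\star X$ has full support. Since $J$ is not affine, $F_J(\psi)>J(0)$, and convexity gives (5.1).

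Let $D_J(\beta)=\mathbb E\,J'(X;\beta\star X)$ be the one-sided derivative of $F_J$ at $\delta_0$ in direction $\beta$. It is sublinear and continuous. Put $\tau_J=D_J(\delta_0)$, which is positive by (5.1). Since subgradients agree on the support of $X$,

$$D_J(\beta-c\delta_0)=D_J(\beta)-c\tau_J\qquad(c\in\mathbb R).$$

The direction $\beta-(\tilde e\star\beta)_0\delta_0$ is feasible. Therefore

$$\tilde e\in\mathcal B(J)\quad\Longrightarrow\quad(\tilde e\star\beta)_0\,\tau_J\le D_J(\beta)\ \text{ for all }\beta\in\ell_1.\tag{5.2}$$

### 5.2 The $\ell_1$ Objective

Put $L(\psi)=\mathbb E\|\psi\cdot I\|_2$, where the product is entrywise. Then $F_{\ell_1}=\sqrt{2/\pi}\,L$. A feasible $\psi$ has the form $(1-c)\delta_0+\beta$, with $\beta_0=0$ and $c=(\tilde e\star\beta)_0$. Conditioning on $I_0$, as in [1], gives

$$L(\psi)-L(\delta_0)\ge qL(\beta)-p\,(\tilde e\star\beta)_0.\tag{5.3}$$

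**Proof of Proposition 2.1.** Let $v=(\tilde e')^\dagger$. By Cauchy–Schwarz,

$$\|\beta\cdot I\|_2\ge\sum_j \frac{I_j|\beta_jv_j|}{\|v\cdot I\|_2},$$

with $0/0=0$. Given $I_j=1$, the mean of $\|v\cdot I\|_2^2$ is $qv_j^2+p\Theta^2\le\rho^2$. Jensen's inequality gives $\rho L(\beta)\ge p(\tilde e\star\beta)_0$. So if $\rho<q$, the right side of (5.3) is positive for $\beta\ne0$.

For the second claim, let $|\beta|_{(j)}$ be the $j$-th largest entry of $|\beta|$. For $\beta\neq0$,

$$qL(\beta)\ge q\,\mathbb E\|\beta\cdot I\|_\infty=p\sum_{j\ge1}q^j|\beta|_{(j)}>p\sum_{j\ge1}\Delta^j|\beta|_{(j)}\ge p(\tilde e\star\beta)_0.\qquad\blacksquare$$

**Proof of Proposition 2.3.** By the Fejér–Riesz theorem, $\hat v=|\hat h|^2$ for a real, finitely supported $h$. Take

$$J(z)=(1-t)\sqrt{\pi/2}\,|z_0|+\tfrac t2(h\star z)_0^2.$$

Since $e^\circ\in\mathcal B(\ell_1)$, homogeneity gives $L(\psi)\ge p(e^\circ\star\psi)_0$ for all $\psi$. Hence

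$$\frac{F_J(\psi)}p=(1-t)\frac{L(\psi)}p+\frac t2\int\hat v|\hat\psi|^2\ \ge\ (\tilde e\star\psi)_0-\frac t2+\frac t2\int\hat v\,|\hat\psi-1|^2.$$

Equality holds at $\delta_0$, and the last integral is positive for every other $\psi$. ∎

## 6 Supplementary: Proof of the Gradient Inequalities

For $S\subset\{1,\dots,N\}$, let $\Pi_S$ be the coordinate projection and $Z_S=\Pi_SZ$. Write $S+i$ and $S-j$ for adding and removing an element, and $\delta_i$ for a basis vector. Define

$$\phi(S)=\mathbb Ef(Z_S),\qquad M(S)=\mathbb E[G(Z_S)Z_S^\top],\qquad H(S)=\Pi_SM(S).$$

Then $M=\mathbb E\,M(I)$ and $P=\mathbb E\,H(I)$. Let $m_i(S)$ denote row $i$ of $M(S)$.

### 6.1 Filling and Moving

Let $O=\Pi_TO\Pi_S$ have operator norm at most $1$. Then $Z_T$ has the law of $OZ$ plus an independent centered Gaussian vector. Jensen's inequality and the subgradient inequality at $Z_S$ give

$$\phi(T)\ \ge\ \mathbb Ef(OZ)\ \ge\ \phi(S)+\langle O,M(S)\rangle-\operatorname{tr}H(S).\tag{6.1}$$

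With $T=S$, this says that the nuclear norm of $H(S)$ is at most its trace. So $H(S)$ is symmetric and positive semidefinite, and the same holds for $P$. With $T=S-j$ and $O=\Pi_T$, it gives

$$\phi(S)-\phi(S-j)\le H(S)_{jj}.\tag{6.2}$$

**Lemma 6.1.** *Let $i\notin S$ and $H=H(S)$. Let $v$ be supported on $S$, with $\|v\|_2\le1$. Then*

$$\langle v,m_i(S)\rangle\le\phi(S+i)-\phi(S)+v^\top Hv,\tag{6.3}$$

*and for every $j\in S$,*

$$\langle v,m_i(S)\rangle\le\phi(S+i-j)-\phi(S)+v^\top Hv+H_{jj}-v_j(Hv)_j.\tag{6.4}$$

**Proof.** Put $O=\Pi_S-vv^\top+\delta_iv^\top$. For $x$ supported on $S$,

$$\|Ox\|_2^2=\|x\|_2^2-(1-\|v\|_2^2)\langle v,x\rangle^2\le\|x\|_2^2.$$

Applying (6.1) to $O$ gives (6.3). Applying it to $O$ with row $j$ set to zero gives (6.4). ∎

### 6.2 Exchanging Magnitudes

**Lemma 6.2.** *Let $i\in T$ and $H=H(T)$. If $b$ is supported on $T-i$ and $\|b\|_2\le1$, then*

$$\langle b,m_i(T-i)\rangle\le(Hb)_i+H_{ii}+b^\top Hb.\tag{6.5}$$

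*For $j\in T-i$, two selections, and signs $\sigma,\sigma^*$,*

$$\sigma M(T-i)_{ij}+\sigma^*M^*(T-j)_{ji}\le(\sigma+\sigma^*)H_{ij}+H_{ii}+H_{jj}.\tag{6.6}$$

**Proof.** Adjoin an extra Gaussian coordinate on which $f$ and $G$ do not depend, and set the corresponding component of $G$ to zero. Use this coordinate to extend $b$ to a unit vector $u$. Then $\xi=\langle u,Z\rangle$ is standard normal and independent of $Z_i$. Define

$$A=\mathbb E\big[|\xi|\operatorname{sgn}(Z_i)\,G_i(Z_T)\big],\qquad A^*=\mathbb E\big[|Z_i|\operatorname{sgn}(\xi)\,\langle u,G(Z_T)\rangle\big].$$

Subgradients are monotone along lines. Hence $A^*\ge0$, and $Z_i\big(G_i(Z_T)-G_i(Z_{T-i})\big)\ge0$.

The variable $W=\xi+|\xi|\operatorname{sgn}Z_i$ satisfies $WZ_i\ge0$, and its mean over $Z_i$ alone is $\xi$. Therefore

$$\langle b,m_i(T-i)\rangle=\mathbb E[W\,G_i(Z_{T-i})]\le\mathbb E[W\,G_i(Z_T)]=(Hb)_i+A.\tag{6.7}$$

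Next, replace the components $(Z_i,\xi)$ of $Z_T$ along $(\delta_i,u)$ by $(|\xi|\operatorname{sgn}Z_i,\ |Z_i|\operatorname{sgn}\xi)$. This preserves the law of $Z_T$. Taking expectations in the subgradient inequality gives

$$A+A^*\le H_{ii}+b^\top Hb.\tag{6.8}$$

Since $A^*\ge0$, this proves (6.5).

For (6.6), take $b=\sigma\delta_j$. Then $A^*=\mathbb E[|Z_i|\operatorname{sgn}(Z_j)G_j(Z_T)]$, which does not depend on the selection. It is the last term of (6.7) when $i$ and $j$ are exchanged. Add the two instances of (6.7) and use (6.8). ∎

### 6.3 Proof of Theorem 5(a)

Let $T=I\cup\{i,j\}$, and let $\mu$ be the left side of (6.6). Apply (6.4) with $S=T-i$ and $v=\sigma\delta_j$, and again with the roles of $i$ and $j$ exchanged. On adding, the terms in $\phi$ cancel:

$$\mu\le H(T-i)_{jj}+H(T-j)_{ii}.\tag{6.9}$$

Conditioning on $(I_i,I_j)$ gives

$$\sigma M_{ij}+\sigma^*M^*_{ji}=(\sigma+\sigma^*)P_{ij}+pq\,\mathbb E\mu,$$

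$$P_{ij}=p^2\,\mathbb EH(T)_{ij},\qquad P_{ii}=p^2\,\mathbb EH(T)_{ii}+pq\,\mathbb EH(T-j)_{ii},$$

and similarly for $P_{jj}$. Bound $\mu$ by $p$ times (6.6) plus $q$ times (6.9). This yields

$$pq\,\mathbb E\mu\le q(\sigma+\sigma^*)P_{ij}+q(P_{ii}+P_{jj}).\qquad\blacksquare$$

### 6.4 Proof of Theorem 5(b)

Let $b_i(S)$ be row $i$ of $B$ restricted to $S$, and put

$$V_i(S)=b_i(S)^\top H(S)\,b_i(S)=(BH(S)B^\top)_{ii}.$$

We must bound

$$\Sigma:=\langle B,M-P\rangle=\mathbb E\sum_{i\notin I}\langle b_i(I),m_i(I)\rangle.$$

For any set function $\Phi$,

$$\mathbb E[1_{i\notin I}\,\Phi(I+i)]=\tfrac qp\,\mathbb E[1_{i\in I}\,\Phi(I)].\tag{6.10}$$

**First bound.** Sum (6.5) over $i$, using (6.10) and $B_{ii}=0$:

$$p\Sigma\le q\Big(\langle B,P\rangle+\operatorname{tr}P+\mathbb E\sum_{i\in I}V_i(I)\Big).\tag{6.11}$$

**Second bound.** Choose a doubly stochastic matrix $K$ with $K_{ij}\ge B_{ij}^2$. One is obtained from $(B_{ij}^2)$ by adding the outer product of its row and column deficits, divided by their common total. If that total is zero, add nothing.

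Fix $S$ and $i\notin S$, and abbreviate $b=b_i(S)$, $H=H(S)$ and $V=V_i(S)$. Put

$$\kappa=\sum_{j\in S}K_{ij},\qquad U=\sum_{j\in S}K_{ij}H_{jj},\qquad r=\sqrt p+\frac{\kappa}{4\sqrt p},\qquad x=\frac{\kappa}{4\sqrt p\,r}.$$

Then $r\ge\sqrt\kappa\ge\|b\|_2$, so Lemma 6.1 applies to $v=b/r$. Also $0\le x\le 1$ and $1/r=(1-x)/\sqrt p$.

Add (6.3) with weight $\sqrt p$ and, for each $j\in S$, (6.4) with weight $K_{ij}/(4\sqrt p)$. The weights total $r$, so the left side becomes $\langle b,m_i(S)\rangle$.

For the cross terms, use $|(Hv)_j|\le\sqrt{H_{jj}V}/r$ and $\sum_{j}K_{ij}v_j^2\le\kappa\|v\|_2^2\le\kappa^2/r^2$. Cauchy–Schwarz gives

$$\frac1{4\sqrt p}\sum_{j\in S}K_{ij}|v_j(Hv)_j|\le\frac xr\sqrt{UV}\le\frac xr\Big(V+\frac U4\Big).$$

All the terms involving $H$ therefore total at most

$$\frac{(1+x)V}r+\frac U{4\sqrt p}+\frac{xU}{4r}\le\frac1{\sqrt p}\Big(V+\frac U2\Big).$$

We obtain

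$$\begin{aligned}\langle b,m_i(S)\rangle\le{}&\sqrt p\,\big[\phi(S+i)-\phi(S)\big]\\&+\frac1{4\sqrt p}\sum_{j\in S}K_{ij}\big[\phi(S+i-j)-\phi(S)\big]+\frac{V+U/2}{\sqrt p}.\end{aligned}$$

Now set $S=I$, sum over $i\notin I$, and take expectations.

- By (6.10) and (6.2), the first term contributes at most $(q/\sqrt p)\operatorname{tr}P$.
- The second term contributes zero. Exchanging $I_i$ and $I_j$ preserves the law of $I$, and $K$ is doubly stochastic, so
$$\mathbb E\sum_{i\notin I,\ j\in I}K_{ij}\big[\phi(I+i-j)-\phi(I)\big]=\mathbb E\Big[\phi(I)\sum_{i,j}K_{ij}(I_i-I_j)\Big]=0.$$
- The sum of $U$ over $i$ is at most $\operatorname{tr}H(I)$, because the columns of $K$ sum to $1$.

Hence

$$\Sigma\le\frac1{\sqrt p}\Big(\big(q+\tfrac12\big)\operatorname{tr}P+\mathbb E\sum_{i\notin I}V_i(I)\Big).\tag{6.12}$$

**Combination.** Add (6.11) to $q$ times (6.12). Since $V_i\ge0$ and $q\le\varepsilon$,

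$$\Sigma\le q\langle B,P\rangle+\varepsilon\Big(\big(\sqrt p+q+\tfrac12\big)\operatorname{tr}P+\operatorname{tr}(BPB^\top)\Big).$$

Finally, $\sqrt p+1-p\le\frac54$. ∎

## 7 Supplementary: Proofs of the Main Results

### 7.1 From Matrices to Filters

**Lemma 7.1.** *For every objective $J$ there are numbers $c_k$ and a probability density $\nu$ on $[0,1]$ with the following properties. For $k\ne0$ and signs $\sigma,\sigma^*$,*

$$D_J(\sigma\delta_{-k})+D_J(\sigma^*\delta_k)\le\tau_J\big[(\sigma+\sigma^*)c_k+2q\big].\tag{7.1}$$

*For $\beta\in\ell_1$ with $\beta_0=0$ and $\|\beta\|_2\le1$,*

$$D_J(\beta)\le\tau_J\int\Big[(1+q)\operatorname{Re}\hat\beta+\varepsilon\big(\tfrac74+|\hat\beta|^2\big)\Big]\nu.\tag{7.2}$$

**Proof.** By continuity, we may take $\beta$ finitely supported. For large $N$, index the coordinates by $\mathbb Z/N\mathbb Z$. Put $f(x)=J(x_1,\dots,x_n)$ and $B_{ij}=\beta_{i-j}$. By measurable selection, choose $G(x)\in\partial f(x)$ to maximize $\langle G(x),Bx\rangle$. Then

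$$D_J(\beta)=\langle B,M\rangle,\qquad \tau_J=\operatorname{tr}P.$$

The matrix $P$ vanishes outside an $n\times n$ block, and that block depends only on $J$ and $p$.

For (7.1), use the selections belonging to $\sigma\delta_{-k}$ and $\sigma^*\delta_k$, and sum Theorem 5(a) over the pairs $(i,i+k)$. This gives the claim with $c_k=(1+q)\sum_iP_{i,i+k}/\tau_J$.

For (7.2), put $\nu(\omega)=\tau_J^{-1}\sum_{j,l=1}^nP_{jl}e^{2\pi i(j-l)\omega}$. This is a probability density because $P$ is positive semidefinite. For large $N$,

$$\langle B,P\rangle=\tau_J\int\nu\operatorname{Re}\hat\beta,\qquad\operatorname{tr}(BPB^\top)=\tau_J\int\nu\,|\hat\beta|^2.$$

Now apply Theorem 5(b). ∎

### 7.2 Proof of Main Result 1

**Proof of Theorem 2(a).** Combine (5.2) with (7.1):

$$\sigma(\tilde e_k-c_k)+\sigma^*(\tilde e^*_{-k}-c_k)\le2q.$$

Maximizing over the signs gives the stated inequality. If $|\tilde e_k|=\Delta$, then some variant has its entry at $k$ at distance at least $\Delta$ from $c_k$. Some variant has the same property at $-k$. So $2\Delta\le2q$. ∎

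**Proof of Theorem 2(b).** Let $\beta$ be supported on $\{|k|\ge n\}$, and put $h=\beta\star X$. Then $(h_1,\dots,h_n)$ is symmetric and independent of $(X_1,\dots,X_n)$. Put $d_i(x)=\frac12[J'(x;\delta_i)+J'(x;-\delta_i)]$. Sublinearity of $J'(x;\cdot)$ gives

$$D_J(\beta)\le\mathbb E|h_1|\sum_{i=1}^n\mathbb E\,d_i(X).$$

Let $X^{(i)}$ be $X$ with coordinate $i$ set to zero. Almost surely $d_i(X)=0$ when $X_i\ne0$, so $\mathbb E\,d_i(X)=q\,\mathbb E\,d_i(X^{(i)})$. Monotonicity of subgradients gives

$$\mathbb E[X_iG_i(X)]\ge\mathbb E|X_1|\;\mathbb E\,d_i(X^{(i)}).$$

Hence

$$D_J(\beta)\le q\,\frac{\mathbb E|h_1|}{\mathbb E|X_1|}\,\tau_J=\frac qp\,L(\beta)\,\tau_J.$$

By (5.2), $p(\tilde e\star\beta)_0\le qL(\beta)$. This extends to all $\beta$ with $\beta_0=0$, because entries at $0<|k|<n$ leave the left side unchanged and can only increase the right side. Now (5.3) gives $\tilde e\in\mathcal B(\ell_1)$. ∎

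**Proof of Theorem 1.** Here $\tilde e=a^{-1}$ and $\rho=\Delta=s$, and the four sequences are the variants of one another. The first two claims follow from Proposition 2.1 and Theorem 2(a). For the third, take $\tilde e^*=\tilde e$ in Theorem 2(a). This gives $s=|\tilde e_1-\tilde e_{-1}|\le2q$ whenever $J$ does not fail. ∎

### 7.3 Proof of Main Result 2

**Proof of Theorem 3.** Assume $\Theta>0$. Give the entries of $\tilde e'$ independent random signs, and call the result $v$. Apply (5.2) and (7.2) to the variant $\delta_0+v$, with $\beta=v^\dagger/\Theta$:

$$\Theta\le\int\Big[(1+q)\operatorname{Re}\hat\beta+\varepsilon\big(\tfrac74+|\hat\beta|^2\big)\Big]\nu.$$

The density $\nu$ does not depend on the signs. At each frequency, $\hat\beta$ has mean $0$ and $|\hat\beta|^2$ has mean $1$. Averaging gives $\Theta\le\frac{11}4\varepsilon$. Theorem 2 gives $\Delta\le q$, so

$$\rho^2\le q^3+\tfrac{121}{16}q^2\le9q^2.\qquad\blacksquare$$

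### 7.4 Proof of Main Result 3

A derivative bound that holds for all objectives yields a competitor that works for all of them.

**Lemma 7.2.** *Suppose $D_J(\beta)\le\lambda\tau_J$ for every objective $J$. Then every feasible $w$ with $(\tilde a\star w\star\beta)_0>\lambda$ is dominated.*

**Proof.** Put $g=\beta-\lambda\delta_0$. Then $D_J(-g)\ge-D_J(g)\ge0$. By convexity, $F_J(\delta_0-tg)\ge F_J(\delta_0)$ for all $t\ge0$ and all $J$.

For finitely supported $\psi\neq0$, the map $z\mapsto J(\psi\star z)$ is again an objective. Therefore

$$F_J\big(\psi\star(\delta_0-tg)\big)\ge F_J(\psi),$$

and by continuity this holds for all $\psi\in\ell_1$.

For small $t>0$, the inverse $\chi=(\delta_0-tg)^{-1}=\delta_0+tg+O(t^2)$ exists in $\ell_1$. Replacing $\psi$ by $\psi\star\chi$ gives $F_J(\psi\star\chi)\le F_J(\psi)$ for all $\psi$ and $J$. Moreover,

$$c:=(\tilde a\star w\star\chi)_0=1+t\big[(\tilde a\star w\star\beta)_0-\lambda\big]+O(t^2),$$

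which exceeds $1$ for small $t$. Take $\psi=w\star a$ and $w^\circ=w\star\chi/c$. ∎

**Proof of Theorem 4.** In each case we find $\beta$ and $\lambda$ as in Lemma 7.2, with $(u\star\beta)_0>\lambda$. This strict inequality persists in an $\ell_2$ neighbourhood of $w$, which gives the last assertion of the theorem.

*Case 1.* Take $\beta=\sigma(\delta_{-k}-\delta_k)$, where $\sigma=\operatorname{sgn}(u_k-u_{-k})$. By sublinearity and (7.1) with $\sigma^*=-\sigma$, we may take $\lambda=2q$.

*Case 2.* Let $\hat\beta$ be a Fejér mean of $-i\operatorname{sgn}(\operatorname{Im}\hat u)$. Then $\beta$ is real and antisymmetric, $\operatorname{Re}\hat\beta=0$, and $|\hat\beta|\le1$. By (7.2), we may take $\lambda=\frac{11}4\varepsilon$. As the order of the mean grows, $(u\star\beta)_0=\int\hat u\hat\beta$ tends to $\int|\operatorname{Im}\hat u|>\lambda$.

*Case 3.* Put $\theta=\|u'\|_2$ and $A=\sqrt{1+\theta^2}$, so that $|\hat u|\equiv A$. Take $\beta=(u')^\dagger/\theta$, for which $\|\beta\|_2=1$ and $(u\star\beta)_0=\theta$. From $|1+\theta\hat\beta|=A$ we get

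$$|\hat\beta|^2=1-\frac2\theta\operatorname{Re}\hat\beta,\qquad\operatorname{Re}\hat\beta\le\frac{A-1}\theta=\frac\theta{A+1}.$$

Let $y=\varepsilon/\theta<\frac14$. By (7.2), we may take $\lambda$ with

$$\frac\lambda\theta=\frac{11}4y+\frac{1+q-2y}{A+1}<\frac{11}{16}+\frac{\frac12+q}{A+1},$$

since the middle expression increases with $y$. Using $\theta>4q$ and Cauchy–Schwarz,

$$A\ge\sqrt{1+16q^2}\ge\tfrac35+\tfrac{16}5q.$$

So $A+1\ge\frac{16}5(\frac12+q)$, and $\lambda/\theta<\frac{11}{16}+\frac5{16}=1$. ∎

**Proof of Corollary 2.2.** The first claim is Proposition 2.1. For the second, suppose the true inverse is not dominated. Case 3 of Theorem 4, with $u=\tilde e$, gives $p\Theta^2\le16q^2$.

If $q\ge\frac15$, then $q\Delta^2\le q\le5q^2$. If $q<\frac15$, then $q\Delta^2\le q\Theta^2\le16q^3/p\le4q^2$. In both cases $\rho^2\le21q^2$, so $\rho<5q$. ∎
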